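# Convex Function Estimators at a Point: A Pathwise Proof of the Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groeneboom, Jongbloed and Wellner found the joint limit law of the value and the slope of three estimators: the least squares and maximum likelihood estimators of a convex decreasing density, and the least squares estimator of a convex regression function. The law holds at an interior point near which the true function has a continuous, positive second derivative. We give a short self-contained proof for all three estimators, which includes the existence and uniqueness of the "invelope" process that describes the limit. The argument is deterministic except for classical facts about the noise. In regression, with a fixed design that is locally uniform up to $o(n^{-1/5})$, the i.i.d. centred errors need only have a finite variance.

*AMS subject classifications.* Primary 62G05; secondary 62G07, 62G08, 62E20.

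*Key words and phrases.* Caccioppoli inequality, convex density, convex regression, invelope, limit distribution.

## 1 Introduction

For monotone functions, the pointwise limit theory of shape-restricted estimators is due to Prakasa Rao (1969) in the density case and Brunk (1970) in the regression case. There the estimator is the slope of a concave majorant or convex minorant. Much of the theory therefore reduces to properties of one explicit map acting on paths; see Anevski and Hössjer (2006).

For convex functions no comparable formula is available. The least squares regression estimator of Hildreth (1954) was shown to be consistent by Hanson and Pledger (1976), and Mammen (1991) obtained its pointwise rate $n^{-2/5}$. Groeneboom, Jongbloed and Wellner (2001b) found its limit distribution, together with those of two estimators of a convex decreasing density. In each case the normalized errors in value and slope converge to $(H''(0),H'''(0))$. Here $H$, the invelope, is a certain majorant of $Y(t)=\int_0^tW(s)\,ds+t^4$, and $W$ is two-sided Brownian motion.

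Their proof passes through consistency, empirical process bounds on the distance between kinks, local rates, and tightness of a vector of processes. It identifies the limit by an existence and uniqueness theorem for $H$, which is the subject of a second paper, Groeneboom, Jongbloed and Wellner (2001a). The later treatments that we know keep the same general plan. See Balabdaoui, Rufibach and Wellner (2009), Chen and Wellner (2016), Ghosal and Sen (2017), Deng, Han and Sen (2020), and the survey of Guntuboyina and Sen (2018).

We obtain the limit theorems and the invelope together from two deterministic observations about $D=H-Y$ and its finite-sample analogues. First, a concave function cannot take the signs $+,-,+$ in that order. This bounds $D$ between consecutive zeros, whatever the design, and leads to $D(t)=O(|t|^{4/3})$ when the noise grows at most linearly. Second, the difference $u$ of two invelopes satisfies $uu''''\le0$, which implies
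$$\int_{-R/2}^{R/2}(u'')^2\le CR^{-4}\int_{-R}^Ru^2 .$$
Since $4/3<3/2$, the right side tends to zero as $R\to\infty$.

The first observation gives compactness and the second gives uniqueness, so the estimators converge path by path once the noise does. We need no separate consistency theorem for the least squares estimators, no description of the kinks of the density estimators, no entropy bounds, no preliminary rate theorem, and no probabilistic construction of $H$.

Several ingredients are borrowed. From Groeneboom, Jongbloed and Wellner (2001b) we take the optimality conditions, the consistency argument for the maximum likelihood estimator, the rescaling, the device of bounding a convex function through a few of its values, and the identification of subsequential limits by uniqueness. Comparing curvature with noise on a linear piece goes back to Mammen (1991). The closest relative of our first observation is the Marshall lemma of Dümbgen, Rufibach and Wellner (2007), which also exploits the concavity of the error on such a piece. The sign relation behind the second observation, and the use of stationarity, go back to Groeneboom, Jongbloed and Wellner (2001a). The cut-off that we apply to that relation is the Caccioppoli method for Liouville theorems in elliptic equations; see Giaquinta (1983).

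The paper is arranged as follows. Section 2 defines the estimators and derives their optimality conditions. Section 3 proves the bounds between zeros, and Section 4 uses them to construct the invelope and prove its continuity. The limit theorems are stated and proved in Section 5.

## 2 The estimators and their optimality conditions

This section brings the three estimators into one common form, equation (2.3). We write $\varphi_0$ for the unknown convex function, either a density $f_0$ on $(0,\infty)$ or a regression function $r_0$ on $[0,1]$, and $\varphi_n$ for its estimator. The following is assumed throughout.

**Assumption 2.1.** The point $x_0$ is interior to the domain of $\varphi_0$, the derivative $\varphi_0''$ exists and is continuous near $x_0$, and $\varphi_0''(x_0)>0$.

For convex $g$, let $g'$ be the right derivative and $dg'$ the associated positive measure. We call a continuous function $D$ a *certificate* for $g$ on an open interval if
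$$D\ge0,\quad\text{and } g \text{ is affine on every interval on which } D>0. \tag{2.1}$$
When $D\ge0$, the second condition is equivalent to $\int D\,dg'=0$.

We use two standard facts about convex functions on an open interval (Rockafellar (1970), Theorems 10.9 and 24.5). A locally bounded sequence has a locally uniformly convergent subsequence. If $g_n\to g$ and $g$ is differentiable at $t$, then both one-sided derivatives of $g_n$ at $t$ tend to $g'(t)$.

### 2.1 The least squares density estimator

Let $\mathcal K$ be the cone of convex functions on $(0,\infty)$ that decrease to zero at infinity, and let $\mathcal C$ be the set of probability densities in $\mathcal K$. Every $f\in\mathcal K$ satisfies
$$f(y)=\int_{(0,\infty)}(x-y)_+\,df'(x),\qquad y>0. \tag{2.2}$$
Let $X_1,\dots,X_n$ be a sample from $f_0\in\mathcal C$, which may be unbounded. Write $F_0$ and $\mathbb F_n$ for the true and empirical distribution functions. The least squares estimator $\tilde f_n$ minimizes
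$$Q_n(f)=\tfrac12\int f^2-\int f\,d\mathbb F_n$$
over $\mathcal K$.

**Lemma 2.1.** *The function*
$$D_n(x)=\int_0^\infty(x-y)_+\{\tilde f_n(y)\,dy-d\mathbb F_n(y)\}$$
*vanishes for $x\le0$ and is a certificate for $\tilde f_n$ on $(0,\infty)$.*

**Proof.** The right derivative of $Q_n(\tilde f_n+\epsilon(x-\cdot)_+)$ at $\epsilon=0$ is $D_n(x)$, so $D_n\ge0$. The derivative of $Q_n((1+\epsilon)\tilde f_n)$ at $\epsilon=0$ vanishes, and by (2.2) it equals $\int D_n\,d\tilde f_n'$. □

### 2.2 The maximum likelihood density estimator

The maximum likelihood estimator (MLE) $\hat f_n$ maximizes $\int\log f\,d\mathbb F_n$ over $\mathcal C$. Note that Assumption 2.1 forces $f_0(x_0)>0$.

**Lemma 2.2.** *We have $\int(f_0/\hat f_n)\,d\mathbb F_n\le1$, and*
$$D_n(x)=f_0(x_0)\int_0^\infty(x-y)_+\Big\{dy-\frac{d\mathbb F_n(y)}{\hat f_n(y)}\Big\}$$
*is a certificate for $\hat f_n$ on $(0,\infty)$.*

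**Proof.** For $k\in\mathcal C$, differentiating the log likelihood of $(1-\epsilon)\hat f_n+\epsilon k$ at $\epsilon=0$ gives $\int(k/\hat f_n)\,d\mathbb F_n\le1$. The choice $k=f_0$ proves the first claim, and $k=2(x-\cdot)_+/x^2$ gives $D_n(x)\ge0$. By (2.2),
$$\int D_n\,d\hat f_n'=f_0(x_0)\Big(\int\hat f_n-1\Big)=0. \qquad\square$$

**Remark.** Both density estimators exist. An optimizing sequence is bounded in $L_1$ for the likelihood. For $Q_n$ it is bounded in $L_2$, because $\int f\,d\mathbb F_n\le f(X_{(1)})\le\|f\|_2X_{(1)}^{-1/2}$, where $X_{(1)}=\min_i X_i$. By monotonicity the sequence is locally bounded. By Fatou's lemma a subsequential limit, normalized in the likelihood case, is optimal.

An optimizer is affine on $(0,X_{(1)})$, since otherwise replacing it there by its left tangent at $X_{(1)}$ (and normalizing, for the likelihood) would improve it. So nothing changes if competitors are required to be finite at $0$. We do not need uniqueness: any measurable choice of optimizer will do.

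### 2.3 The least squares regression estimator

Let $Y_{n,i}=r_0(x_{n,i})+\epsilon_{n,i}$, where $0\le x_{n,1}<\dots<x_{n,n}\le1$ are fixed points with empirical distribution function $F_n$. In the regression model we also assume the following.

**Assumption 2.2.** The errors are independent with one common law, which has mean zero and variance $\sigma^2\in(0,\infty)$. For some $\delta>0$,
$$\sup_{|x-x_0|\le\delta}|F_n(x)-x|=o(n^{-1/5}).$$

The estimator $\hat r_n$ minimizes $\frac1{2n}\sum_i\{Y_{n,i}-r(x_{n,i})\}^2$ over convex $r$. Its values at the design points are the projection of the data on a closed convex cone in $\mathbb R^n$. We interpolate and extrapolate these values linearly.

**Lemma 2.3.** *For any responses, the function*
$$D_n(x)=\frac1n\sum_i(x-x_{n,i})_+\{\hat r_n(x_{n,i})-Y_{n,i}\}$$
*vanishes outside $(x_{n,1},x_{n,n})$ and is a certificate for $\hat r_n$ on $\mathbb R$.*

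**Proof.** The derivative of the criterion along $\hat r_n+\epsilon(x-\cdot)_+$ at $\epsilon=0$ is $D_n(x)$. Positive $\epsilon$ is always admissible, so $D_n\ge0$. Small negative $\epsilon$ is admissible if $x$ is a kink of $\hat r_n$. It is also admissible if $x\notin(x_{n,1},x_{n,n})$, because $(x-\cdot)_+$ then agrees with an affine function on the design. In these cases $D_n(x)=0$. □

We now introduce common notation. In the density model, let $\mu_n$ be Lebesgue measure on $(0,\infty)$ and put $v_n=\mathbb F_n-F_0$. In the regression model, let $\mu_n=dF_n$ and put $v_n(x)=n^{-1}\sum_{x_{n,i}\le x}\epsilon_{n,i}$. Differentiating any of the three certificates twice gives
$$dD_n'=\rho_n\{(\varphi_n-\varphi_0)\,d\mu_n-dv_n\}. \tag{2.3}$$
For the least squares estimators $\rho_n=1$, and (2.3) holds on $\mathbb R$. For the MLE $\rho_n=f_0(x_0)/\hat f_n$, and (2.3) holds where $\hat f_n>0$.

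Fix $U=(x_0-\delta,x_0+\delta)$, with closure interior to the domain of $\varphi_0$. Take $\delta$ so small that $\varphi_0''$ is continuous and at least $\varphi_0''(x_0)/2$ on $U$. In the density model require also $2/3\le f_0(x_0)/f_0\le3/2$ on $U$. In the regression model require that Assumption 2.2 hold with this $\delta$.

## 3 Bounds between zeros of a certificate

Everything in this section is deterministic. We consider a function $D\ge0$ on an open interval $I$ such that
$$dD'=e\,d\nu-dw. \tag{3.1}$$
Here $\nu$ is a locally finite positive measure, $e$ is locally $\nu$-integrable, and $w$ is càdlàg. The meaning of (3.1) is that $D$ is an integral of a càdlàg function $D'$, and that $G=D'+w$ satisfies
$$G(t)-G(s)=\int_{(s,t]}e\,d\nu,\qquad s<t.$$
We say that $\nu$ is *$r$-thick* on an interval if every subinterval of length $\ell\ge r$ has measure at least $\ell/2$.

**Lemma 3.1.** *Let $D\ge0$ satisfy (3.1) on $I$. Let $[a,b]\subset I$, and suppose that $|w(t)|\le\omega$ and $|w(t-)|\le\omega$ for $t\in[a,b]$.*

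*(i) If $D(a)=D(b)=0$ and $e$ is concave on $[a,b]$, with $e(a)=-\infty$ allowed, then*
$$D\le2\omega(b-a)\quad\text{on }[a,b].$$

*(ii) If $J\subset[a,b]$ is a closed interval of length $2r$ on which $e$ is continuous and $\nu$ is $r$-thick, then*
$$\min_J|e|\le8r^{-2}\big(\max_JD+r\omega\big).$$

*(iii) Under the conditions of (i), suppose that $[a,b]$ contains a closed interval of length $10r$ on which $e$ is $C^2$, $e''\le-\kappa<0$, and $\nu$ is $r$-thick. Then*
$$\kappa r^4\le24\,\omega(b-a).$$

**Proof.** (i) Since $a$ and $b$ minimize $D$, we have $D'(a-)\le0\le D'(b)$. Hence $G(a-)\le\omega$ and $G(b)\ge-\omega$.

Suppose that $D(t)>2\omega(b-a)$ for some $t\in(a,b)$. Then there are points $a<s_1<t<s_2<b$ with $D'(s_1)>2\omega$ and $D'(s_2)<-2\omega$. Thus $G(s_1)>\omega$ and $G(s_2)<-\omega$, and so
$$\int_{[a,s_1]}e\,d\nu>0,\qquad\int_{(s_1,s_2]}e\,d\nu<0,\qquad\int_{(s_2,b]}e\,d\nu>0.$$
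The function $e$ therefore takes the signs $+,-,+$ in that order, contrary to concavity.

(ii) Write $J=[c-r,c+r]$ and $\psi(t)=(r-|t-c|)_+$. Integration by parts gives
$$\int\psi e\,d\nu=D(c-r)-2D(c)+D(c+r)-\int\psi'w\,dt .$$
The right side is at most $2\max_JD+2r\omega$ in absolute value. Also $\int\psi\,d\nu\ge r^2/4$, because $\psi\ge r/2$ on the middle half of $J$. The mean value theorem for integrals gives the claim.

(iii) Cut the interval into five equal parts. By (i) and (ii), the first, third and fifth parts contain points $t_1,t_2,t_3$ at which $|e|\le m:=24\omega(b-a)/r^2$. At $t_2$, the function $e$ exceeds its chord over $[t_1,t_3]$ by at most $2m$. Since $e''\le-\kappa$, it does so by at least $\frac\kappa2(t_2-t_1)(t_3-t_2)\ge2\kappa r^2$. Hence $\kappa r^2\le m$. □

The next lemma is the only place where the behaviour of the estimators outside $U$ matters.

**Lemma 3.2.** *Consider a sequence of data sets with $\|v_n\|_\infty\to0$, and let $J\subset U$ be a compact interval of positive length. For each of the three estimators, $D_n$ has a zero in $J$ for all large $n$. Moreover, $\hat f_n\to f_0$ uniformly on $U$.*

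**Proof.** *Least squares.* Suppose that $D_n>0$ on $J$ along a subsequence, and let $(a,b)$ be the component of $\{D_n>0\}$ containing $J$. On this component $\varphi_n$ is affine, so $e=\varphi_n-\varphi_0$ is concave. For large $n$, the measure $\mu_n$ is $|J|/10$-thick on $J$. If $b<\infty$, Lemma 3.1(iii) gives
$$\tfrac12\varphi_0''(x_0)(|J|/10)^4\le24\|v_n\|_\infty(b-a).$$
We therefore have a contradiction once we know that $b-a$ stays bounded. In regression $b-a\le1$.

In the density model $a\ge0$. The derivative $D_n'(x)=\int_0^x\tilde f_n-\mathbb F_n(x)$ has no upward jumps, so it vanishes at every zero of $D_n$. If $b<\infty$, this gives $\int_a^b\tilde f_n\le1$. The nonnegative affine function $\tilde f_n$ is then at most $2/(b-a)$ on $(a,b)$. The same holds if $b=\infty$, for then $\tilde f_n=0$ there. With $y=\max J$, integrating (2.3) twice from $a$ gives
$$0<D_n(y)\le\Big(\frac2{b-a}-f_0(y)\Big)\frac{(y-a)^2}2+2\|v_n\|_\infty(y-a).$$
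Hence $2/(b-a)\ge f_0(y)-4\|v_n\|_\infty/|J|$. Since $f_0(y)>0$, the length $b-a$ is bounded for large $n$.

*Maximum likelihood.* Since $\hat f_n(x)\le1/x$, every subsequence has a further subsequence that converges locally uniformly on $(0,\infty)$ to some $f$ with $\int f\le1$. Along it, for a compact interval $A\subset(0,\infty)$ and $\epsilon>0$, Lemma 2.2 gives
$$\int_A\frac{f_0^2}{f+\epsilon}=\lim\int_A\frac{f_0}{\hat f_n+\epsilon}\,d\mathbb F_n\le1 .$$
By monotone convergence $\int f_0^2/f\le1$, where $0/0=0$. Therefore $\int(f-f_0)^2/f\le1-2+1=0$, and $f=f_0$. So $\hat f_n\to f_0$ locally uniformly. As $f_0$ is not affine on $J$, neither is $\hat f_n$ for large $n$, and (2.1) yields a zero of $D_n$ in $J$. □

## 4 Existence, uniqueness and continuity of the invelope

We next study a class of deterministic problems that contains both the rescaled estimators and their limit.

A *solution* of the problem $(q,\nu,w)$ on an open interval $I$ is a pair $(g,D)$ such that $g$ is convex, $D$ is a certificate for $g$, and
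$$dD'=(g-q)\,d\nu-dw. \tag{4.1}$$
The problem is *$K$-regular* if, on $I$,
$$q\in C^2,\qquad q''\ge12,\qquad\nu\text{ is 1-thick},\qquad|w(t)|\le K(1+|t|).$$

Let $\mathcal W$ be the set of continuous functions $w$ on $\mathbb R$ with $\sup_t|w(t)|/(1+|t|)<\infty$. The *canonical problem* for $w\in\mathcal W$ is $(12t^2,dt,w)$ on $\mathbb R$.

Put $Y(t)=\int_0^tw(s)\,ds+t^4$. Following Groeneboom, Jongbloed and Wellner (2001a), we call $H\in C^2(\mathbb R)$ an *invelope* of $Y$ if
$$H\ge Y,\qquad H''\text{ is convex},\qquad\int_{\mathbb R}(H-Y)\,dH'''=0. \tag{4.2}$$
Comparing the definitions shows that $H\mapsto(H'',H-Y)$ is a bijection between invelopes and solutions of the canonical problem.

**Lemma 4.1.** *Let $(g,D)$ solve a $K$-regular problem. If $t$ lies between two zeros of $D$, then*
$$D(t)\le C_K(1+|t|)^{4/3},$$
*where $C_K$ depends only on $K$.*

**Proof.** Suppose $D(t)>0$. Let $(a,b)$ be the component of $\{D>0\}$ containing $t$, and put $L=b-a$. Lemma 3.1 applies on $[a,b]$ with $e=g-q$, $\kappa=12$ and $\omega=K(1+|t|+L)$. Either $L<10$, or part (iii) with $r=L/10$ gives
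$$L^3\le2\cdot10^4K(1+|t|+L).$$
In both cases $L\le C_K'(1+|t|)^{1/3}$. Part (i) now gives $D(t)\le2\omega L\le C_K(1+|t|)^{4/3}$. □

**Lemma 4.2.** *For $w\in\mathcal W$ the canonical problem has at most one solution $(g,D)$, and the zero set of $D$ is unbounded in both directions.*

**Proof.** If $D>0$ on a half-line, then $H=Y+D$ is a polynomial of degree at most three there. This contradicts $H\ge Y$, since $Y(t)=t^4+O(t^2)$ as $|t|\to\infty$. The second claim follows, and Lemma 4.1 therefore applies at every $t$.

Let $(g_1,D_1)$ and $(g_2,D_2)$ be solutions, and put $u=D_1-D_2$. Then $u$ is $C^2$, $u''=g_1-g_2$, and $|u(t)|\le C(1+|t|)^{4/3}$. Since $D_i\,dg_i'=0$,
$$u\,d(g_1'-g_2')=-D_1\,dg_2'-D_2\,dg_1'\le0. \tag{4.3}$$
Integrate (4.3) against the $C^4$ function $\psi(t)=(1-t^2/R^2)_+^5$. Integration by parts gives
$$0\ge\int(\psi u)''u''=\int\psi\,(u'')^2+2\int\psi''uu''-\frac12\int\psi''''u^2 .$$
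For the equality we used $2\int\psi'u'u''=-\int\psi''(u')^2$ and $(u')^2=(u^2/2)''-uu''$.

On $(-R,R)$ we have $2|\psi''uu''|\le\frac12\psi(u'')^2+2u^2(\psi'')^2/\psi$. Both $|\psi''''|$ and $(\psi'')^2/\psi$ are at most a constant times $R^{-4}$ there. Hence
$$\int\psi\,(u'')^2\le CR^{-4}\int_{-R}^Ru^2=O(R^{-1/3}).$$
Letting $R\to\infty$ shows that $u$ is affine. At the zeros of $D_1$, which are unbounded in both directions, $u\le0$. So $u$ is a nonpositive constant, and by symmetry $u=0$. Then also $g_1-g_2=u''=0$. □

**Theorem 4.1.** *Let $w\in\mathcal W$.*

*(i) The canonical problem for $w$ has exactly one solution $(g_w,D_w)$.*

*(ii) Let $(g_n,D_n)$ solve $K$-regular problems $(q_n,\nu_n,w_n)$ on intervals $I_n$, with $K$ fixed, and let $D_n$ have zeros $a_n\to-\infty$ and $b_n\to\infty$. Suppose that $q_n\to12t^2$ and $w_n\to w$ locally uniformly, and that $\nu_n$ tends vaguely to Lebesgue measure. Then $(g_n,D_n)\to(g_w,D_w)$ locally uniformly.*

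**Proof.** We first show that every sequence as in (ii) has a subsequence converging to a solution of the canonical problem. All bounds below are uniform in large $n$.

By Lemma 4.1, $D_n$ is locally bounded. Fix $R>0$. By Lemma 3.1(ii) with $r=1$, each of the intervals $[-R-2,-R]$, $[R,R+2]$ and $[R+3,R+5]$ contains a point at which $|g_n|$ is at most a constant independent of $n$. On $[-R,R]$, the convex function $g_n$ lies below the chord through the first two of these points and above the line through the last two. So $g_n$ is locally bounded.

By (4.1), the oscillation of $D_n'$ is then locally bounded. Since $D_n$ is locally bounded, so is $D_n'$. Thus a subsequence of $(g_n,D_n)$ converges locally uniformly to a pair $(g,D)$, with $g$ convex and $D\ge0$.

If $D>0$ on a compact interval, then eventually $D_n>0$ there, so $g_n$ and hence $g$ are affine there. Thus $D$ is a certificate for $g$. For smooth $\psi$ with compact support, (4.1) reads
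$$\int\psi''D_n\,dt=\int\psi\,(g_n-q_n)\,d\nu_n+\int\psi'w_n\,dt .$$
Passing to the limit shows that $(g,D)$ solves the canonical problem.

In view of Lemma 4.2, both parts follow once we exhibit one sequence as in (ii). For $n\ge2$, let $g_n$ be the convex least squares fit to the responses
$$12t_j^2+n\{w(t_j)-w(t_{j-1})\}\quad\text{at the points}\quad t_j=j/n,\quad|j|\le n^2 .$$
Let $\nu_n$ put mass $1/n$ at each of these points, and let $w_n(t)=w(\lfloor nt\rfloor/n)$. The proof of Lemma 2.3 applies to any finite design. It gives a certificate $D_n$, vanishing at $\pm n$, such that $(g_n,D_n)$ solves $(12t^2,\nu_n,w_n)$ on $\{|t|<n+1/n\}$. This sequence satisfies the conditions of (ii). □

We can now recover the result of the companion paper that is quoted as Theorem 6.1 in Groeneboom, Jongbloed and Wellner (2001b).

**Corollary 4.1.** *Let $W$ be standard two-sided Brownian motion with $W(0)=0$. Almost surely, $Y(t)=\int_0^tW(s)\,ds+t^4$ has exactly one invelope $H$. It is a measurable function of $W$, and $H''=g_W$ is almost surely differentiable at $0$.*

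**Proof.** Almost surely $W\in\mathcal W$, so Theorem 4.1(i) gives existence and uniqueness. By Theorem 4.1(ii) and Lemma 4.2, the map $w\mapsto(g_w,D_w)$ is continuous on each closed set $\{w:|w(t)|\le K(1+|t|)\text{ for all }t\}$ of $C(\mathbb R)$. Hence it is measurable.

For fixed $s$, the process $W_s=W(s+\cdot)-W(s)$ has the law of $W$. By uniqueness,
$$g_{W_s}(t)=g_W(s+t)-24st-12s^2 .$$
The probability that $g_W$ has a kink at $s$ therefore does not depend on $s$. A convex function has at most countably many kinks, so by Fubini's theorem the integral of this probability over $s\in[0,1]$ is zero. □

## 5 Limit distributions

This section contains the main results. Throughout, $H$ is the invelope of Corollary 4.1, and the derivative of an estimator may be taken from either side.

**Theorem 5.1** (Convex densities). *Let $f_0\in\mathcal C$ satisfy Assumption 2.1, and let $\bar f_n$ be either $\tilde f_n$ or $\hat f_n$. Then*
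$$\begin{pmatrix}n^{2/5}c_1\{\bar f_n(x_0)-f_0(x_0)\}\\ n^{1/5}c_2\{\bar f_n'(x_0)-f_0'(x_0)\}\end{pmatrix}\to_d\begin{pmatrix}H''(0)\\H'''(0)\end{pmatrix},$$
*where*
$$c_1=\Big(\frac{24}{f_0(x_0)^2f_0''(x_0)}\Big)^{1/5},\qquad c_2=\Big(\frac{24^3}{f_0(x_0)f_0''(x_0)^3}\Big)^{1/5}.$$

**Theorem 5.2** (Convex regression). *Let $r_0$ be convex on $[0,1]$, and let Assumptions 2.1 and 2.2 hold. Then*
$$\begin{pmatrix}n^{2/5}d_1\{\hat r_n(x_0)-r_0(x_0)\}\\ n^{1/5}d_2\{\hat r_n'(x_0)-r_0'(x_0)\}\end{pmatrix}\to_d\begin{pmatrix}H''(0)\\H'''(0)\end{pmatrix},$$
*where*
$$d_1=\Big(\frac{24}{\sigma^4r_0''(x_0)}\Big)^{1/5},\qquad d_2=\Big(\frac{24^3}{\sigma^2r_0''(x_0)^3}\Big)^{1/5}.$$

**Remark.** These are Theorems 6.2 and 6.3 of Groeneboom, Jongbloed and Wellner (2001b). Their regression theorem has two further hypotheses, which are not needed here: sub-Gaussian errors, and design spacings that are all of order $1/n$.

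We prove the two theorems together. Let $\tau^2=f_0(x_0)$ in the density model and $\tau^2=\sigma^2$ in the regression model. Define the horizontal and vertical scales
$$h=\Big(\frac{24^2\tau^2}{n\,\varphi_0''(x_0)^2}\Big)^{1/5},\qquad\beta=\frac{\varphi_0''(x_0)h^2}{24}.$$
Then $\beta h=\tau\sqrt{h/n}$, and $1/\beta$ and $h/\beta$ are the two normalizing factors in the theorems. The rescaled noise is
$$w_n(t)=\frac{v_n(x_0+ht)-v_n(x_0)}{\beta h},\qquad-\delta/h\le t<\delta/h,$$
with $w_n=0$ elsewhere. The following lemma contains all that we need to know about the law of the data.

**Lemma 5.1.** *In both models $\|v_n\|_\infty\to_p0$, $w_n\to_dW$ in the Skorohod space on $\mathbb R$, and*
$$K_n:=\sup_t\frac{|w_n(t)|}{1+|t|}=O_p(1).$$

**Proof.** The first claim follows from the Glivenko–Cantelli theorem in the density model, and from Doob's inequality in the regression model.

In regression, $w_n(t)$ is, up to sign, $(\sigma\sqrt{nh})^{-1}$ times a partial sum of the errors. By Assumption 2.2 the sum has $nh\{|t|+o(1)\}$ terms, uniformly for $-\delta/h\le t<\delta/h$. The two sides of the origin are independent. Donsker's theorem gives $w_n\to_dW$, and Doob's inequality gives, for large $n$,
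$$E\sup_{|t|\le R}w_n(t)^2\le CR\qquad\text{for all }R\ge1. \tag{5.1}$$

In the density model, the finite-dimensional distributions of $w_n$ converge to those of $W$ by the Lindeberg theorem. Let $t_1<t_2<t_3$ lie in a fixed compact interval, and let $p_i=F_0(x_0+ht_{i+1})-F_0(x_0+ht_i)$. For large $n$, the multinomial moments satisfy
$$E\big[\{w_n(t_2)-w_n(t_1)\}^2\{w_n(t_3)-w_n(t_2)\}^2\big]\le\frac{6p_1p_2}{\tau^4h^2}\le C(t_3-t_1)^2 .$$
Such a bound, together with finite-dimensional convergence to a continuous process, implies weak convergence (Billingsley (1968), Theorem 15.6).

Next put $p(t)=|F_0(x_0+ht)-F_0(x_0)|$ for $-\delta/h\le t<\delta/h$. This is at most $Ch|t|$ and is bounded away from $1$. On each side of the origin, $w_n(t)/\{1-p(t)\}$ is a martingale in $|t|$, with variance $p(t)/[\tau^2h\{1-p(t)\}]$. So Doob's inequality again gives (5.1).

In both models, (5.1) implies
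$$P(K_n>M)\le\sum_{j\ge0}P\Big(\sup_{|t|\le2^j}|w_n(t)|>M2^{j-1}\Big)\le\frac{8C}{M^2}. \qquad\square$$

**Proof of Theorems 5.1 and 5.2.** It is enough to find, within any subsequence, a further subsequence along which the conclusions hold. By Lemma 5.1 and Prohorov's theorem, we may assume that $(w_n,K_n,\|v_n\|_\infty)$ converges in law. By Skorohod's representation theorem we may assume that it converges almost surely. On the new probability space, we draw the $n$th data set from its conditional law given this triple.

Fix an outcome for which
$$w_n\to W\text{ locally uniformly},\qquad K:=\sup_nK_n<\infty,\qquad\|v_n\|_\infty\to0,$$
and for which $g_W$ is differentiable at $0$. Almost every outcome has these properties, and the rest of the proof is deterministic.

On $I_n=(-\delta/h,\delta/h)$ put
$$g_n(t)=\frac{\varphi_n(x_0+ht)-\varphi_0(x_0)-\varphi_0'(x_0)ht}{\beta},\qquad D_n^*(t)=\frac{D_n(x_0+ht)}{\beta h^2}.$$
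Define $q_n$ like $g_n$, with $\varphi_0$ in place of $\varphi_n$, and let $\nu_n(A)=\mu_n(x_0+hA)/h$.

By the choice of $U$ we have $q_n''\ge12$, and by Taylor's theorem $q_n\to12t^2$ locally uniformly. The measure $\nu_n$ is Lebesgue measure in the density model. In regression, Assumption 2.2 gives $\nu_n(A)=|A|+o(1)$ uniformly over intervals $A\subset I_n$. So $\nu_n$ is eventually 1-thick and tends vaguely to Lebesgue measure. By Lemma 3.2, applied to one interval on each side of $x_0$, the certificate $D_n^*$ has zeros tending to $-\infty$ and to $\infty$.

For the two least squares estimators, (2.3) says that $(g_n,D_n^*)$ solves $(q_n,\nu_n,w_n)$. All the conditions of Theorem 4.1(ii) thus hold for large $n$.

For the MLE, put $\rho_n^*(t)=\rho_n(x_0+ht)$. By Lemma 3.2, for large $n$ this function takes values in $[1/2,2]$ on $I_n$, and it tends to $1$ locally uniformly. It is also continuous and nondecreasing. By (2.3), the pair $(g_n,D_n^*)$ solves $(q_n,\rho_n^*\,dt,w_n^*)$, where
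$$w_n^*(t)=\int_0^t\rho_n^*\,dw_n=\rho_n^*(t)w_n(t)-\int_0^tw_n\,d\rho_n^* .$$
Monotonicity of $\rho_n^*$ gives
$$|w_n^*(t)-w_n(t)|\le3K(1+|t|)\sup_{|s|\le|t|}|\rho_n^*(s)-1| .$$
Hence these problems are $4K$-regular, $w_n^*\to W$ locally uniformly, and $\rho_n^*\,dt$ tends vaguely to Lebesgue measure. Theorem 4.1(ii) applies here as well.

In all three cases, therefore, $g_n\to g_W=H''$ locally uniformly. The functions are convex and the limit is differentiable at $0$, so for either one-sided derivative
$$\Big(\frac{\varphi_n(x_0)-\varphi_0(x_0)}\beta,\ \frac h\beta\{\varphi_n'(x_0)-\varphi_0'(x_0)\}\Big)=\big(g_n(0),g_n'(0)\big)\to\big(H''(0),H'''(0)\big).$$
This holds almost surely on the new space, and hence in distribution. □

**Remark.** The two density estimators are driven by the same $w_n$, so in the proof they converge to the same $g_W$. Under the conditions of Theorem 5.1, it follows that $n^{2/5}(\hat f_n-\tilde f_n)(x_0)$ and $n^{1/5}(\hat f_n'-\tilde f_n')(x_0)$ tend to zero in probability.
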